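# Convex Decision Making with Unbounded Loss Functions: Consistency, Sample Complexity, and the Exact Decay Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decision-making from independent side information when the probabilistic model is convex and the risk is a convex function of a $d$-dimensional action. No condition is placed on the size, tails, smoothness or VC-dimension of the loss. We prove that a uniformly consistent policy exists if and only if any two states that are close in Hellinger distance share a nearly optimal action. In that case the optimal failure probability always decays exponentially in the number $n$ of observations, and its exact decay constant is a Chernoff information among $d+1$ states. The best accuracy at confidence $1-\beta$ is bounded below and above by one modulus of continuity, evaluated at $\ln(1/\beta)/n$ and at $(d+\ln(1/\beta))/n$. These bounds hold for small $\beta$, up to absolute constants and a factor $\log^* n$. This factor is necessary in general and disappears for Hölder moduli. As an application, a pointwise second-moment bound on a convex loss suffices for the optimal rate $\sqrt{(d+\ln(1/\beta))/n}$.

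## 1 Introduction

A decision-maker observes side information about an unknown state and must choose an action of nearly minimal risk. Parameter estimation, system identification and stochastic programming all have this form [2], [3], and their natural loss functions are unbounded. Three questions arise. When does a consistent policy exist? How fast can its failure probability decay? How many observations does it need?

Fozunbal and Kalker [1] gave sufficient conditions for the empirical risk minimization (ERM) policy. They assume a slowly increasing growth function and a dominating function with bounded exponential Orlicz expectation, and they obtain a decay exponent strictly below one. Later work showed that ERM can be far from optimal for convex losses [4], [6]. Without a Lipschitz condition it can fail for bounded convex losses in the plane [5]. Other policies attain optimal rates under heavy tails for least squares [7], [8] and for convex optimization with moment bounds on the subgradients [9]. Each of these results treats a particular family of losses and tail conditions.

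An answer valid for a general convex model is known when the task is to estimate one linear functional. There the Hellinger modulus of continuity determines the minimax error, as shown by Donoho and Liu [10], Juditsky and Nemirovski [11], and Polyanskiy and Wu [12]. The counterpart of this modulus for decisions is the decision-estimation coefficient [13], [14]. For convex models and bounded rewards, it gives upper bounds that also involve the logarithm of a covering number of the action space [15], [16]. These are the closest results to ours. Exact minimax error exponents are known for models that satisfy a suitable large deviation principle [17], and for excluding one of finitely many simple hypotheses [18].

In this work we treat every dominated convex model with a convex risk on a compact convex subset of $\mathbb R^d$. We give a necessary and sufficient condition for consistency, which involves only pairs of states. Consistency forces the decay exponent to be one, and we identify the decay constant. We also bound the optimal accuracy for finite samples, with no assumption on covering numbers. When $\ln(1/\beta)\ge 3d$, the upper and lower bounds match up to a factor of order $\log^* n$, and an example shows that this factor is needed.

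The proofs use several known ideas: the information-theoretic analysis of the optimal action and of its quantization [19], [20], the hard-core argument of Impagliazzo [21], and the tensorization of affinities over convex sets due to Le Cam and Birgé [22]. We add two more. The first is an extrapolation inequality, which shows that the modulus itself supplies all the regularity that is needed. The second is a repeated compression of the optimal action, which lowers its entropy to $O(d)$.

## 2 Analytical Setup

The *action space* $\mathcal G$ is a nonempty compact convex subset of $\mathbb R^d$, with $d\ge1$. The *state space* $\Theta$ is a convex subset of a real vector space of any dimension. In state $\theta$, the side information $O^n=(O_1,\dots,O_n)$ is i.i.d. with law $P_\theta$ on a measurable space $\mathcal O$. Each $P_\theta$ has a density $f_\theta$ with respect to a fixed $\sigma$-finite measure. The risk of action $g$ is a real number $J(\theta,g)$.

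**Definition 2.1 (Convex decision problem).** *The problem is* convex *if $P_\theta$ and $J(\theta,g)$ are affine in $\theta$, and $J(\theta,g)$ is convex and lower semicontinuous in $g$. The* regret *and the set of* $\varepsilon$-solutions *are*

$$R(\theta,g)=J(\theta,g)-\min_{g'\in\mathcal G}J(\theta,g'),\qquad S(\theta,\varepsilon)=\{g\in\mathcal G:R(\theta,g)\le\varepsilon\}.$$

All problems below are convex. The regret is then convex in each argument, and each $S(\theta,\varepsilon)$ is compact and convex.

**Example 2.1 (Observed loss).** *Let $Q(o,g)$ be a loss that is convex in $g$, let $\Theta$ be a set of laws on $\mathcal O$, and let $J(\theta,g)=\int Q(o,g)\,d\theta$. Moment bounds and Orlicz bounds, including the one in [1], are preserved by mixing. A model subject to such bounds can therefore be replaced by its convex hull.*

**Example 2.2 (Hidden loss).** *Let $\theta$ be the law of an uncertain parameter $u$, and let $J(\theta,g)=\int Q(u,g)\,d\theta$. The observation is the output of a fixed channel with input $u$. This covers censored, quantized and noisy side information.*

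**Definition 2.2 (Optimal performance).** *A* rule *is a randomized map $A\colon\mathcal O^n\to\mathcal G$, and a* policy *consists of one rule for each $n$. Put*

$$p(\varepsilon,n)=\inf_A\sup_{\theta\in\Theta}P_\theta^n\big(A\notin S(\theta,\varepsilon)\big),\qquad \varepsilon(n,\beta)=\inf\{\varepsilon\ge0:p(\varepsilon,n)\le\beta\}.$$

*A policy is* uniformly consistent *if its worst-case failure probability tends to zero for every $\varepsilon>0$. It is* strongly consistent *if its regret tends to zero almost surely in every state.*

Write $H^2(\theta,\theta')=\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2$. Recall that $H$ is a pseudometric, that $H^2$ is jointly convex, and that $H^2\le\min\{2,\mathrm{KL}\}$.

**Definition 2.3 (Modulus).** *For $r>0$, let*

$$\Delta(r)=\sup_{\theta\in\Theta}\ \min_{g\in\mathcal G}\ \sup\{R(\theta',g):\theta'\in\Theta,\ H^2(\theta,\theta')\le r\},\tag{1}$$

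*and let $g_r(\theta)$ be an action attaining the minimum.*

This is essentially the constrained decision-estimation coefficient of [14] for passive observations. Note that $\Delta(2)$ is the regret that can be guaranteed without data. Let $T_0=1$ and $T_{j+1}=2^{T_j}$, and let $\log^*x$ be the number of $j\ge0$ with $T_j\le x$. We also use

$$\Delta^\sharp(r)=\Delta(r)+\sum_{j\ge1:\ T_j\le 2/r}\Delta(r/T_j).\tag{2}$$

If $r\ge1/n$, then $\Delta^\sharp(r)\le\log^*(2n)\,\Delta(r)$. If $\Delta(r)\le Kr^a$ for all $r$, with $a>0$, then $\Delta^\sharp(r)\le Kr^a\sum_jT_j^{-a}$, and the series converges.

We rely on three classical theorems.

- *The statistical minimax theorem* [22], [23]. For a dominated model, a compact metric action space and a bounded lower semicontinuous loss, a minimax rule exists. Its worst-case risk is the supremum of the Bayes risks of finitely supported priors. We apply this to the indicator of $R(\theta,g)>\varepsilon$.
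- *Sion's theorem* [24]. Consider a real function on a product of two convex sets, one of them compact. If it is concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second, then $\sup\inf=\inf\sup$.
- *Helly's theorem.* A family of compact convex sets in $\mathbb R^d$ has a common point if every $d+1$ of them do.

## 3 Optimal Decision Policies

### 3.1 Extrapolation and covering

We first show that an action that is good on a small ball has controlled regret everywhere.

**Lemma 3.1.** *Suppose $\Delta(r)<\infty$, and let $\theta,\theta'\in\Theta$.*

1. *If $\ell$ is a positive integer and $H^2(\theta,\theta')\le\ell r$, then $R(\theta',g_r(\theta))\le\ell^2\Delta(r)$. In particular, $\Delta(\ell r)\le\ell^2\Delta(r)$ and $\Delta^\sharp(\ell r)\le\ell^2\Delta^\sharp(r)$.*
2. *If $0<t\le1$ and $g\in S((1-t)\theta+t\theta',\varepsilon)$, then $R(\theta',g)\le(\Delta(2)+\varepsilon)/t$.*
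3. *$R(\theta',g_r(\theta))\le\Delta(r)+2\Delta(2)H^2(\theta,\theta')/r$.*

*Proof.* Let $\theta_i=\theta+\frac i\ell(\theta'-\theta)$ for $0\le i\le\ell$. Consecutive points are averages of $\ell$ states that differ in one term, so joint convexity gives $H^2(\theta_i,\theta_{i+1})\le r$. Since $J$ is affine in the state, the second difference

$$R(\theta_{i+1},g)-2R(\theta_i,g)+R(\theta_{i-1},g)$$

does not depend on $g$. Taking $g=g_r(\theta_i)$ shows that it is at most $2\Delta(r)$. Now let $y_i=R(\theta_i,g_r(\theta))$. Since $y_0\ge0$ and $y_1\le\Delta(r)$, we get $y_{i+1}-y_i\le(2i+1)\Delta(r)$, and hence $y_\ell\le\ell^2\Delta(r)$. The bound on $\Delta^\sharp$ follows term by term.

For the second assertion, let $g_0$ have regret at most $\Delta(2)$ in every state. Comparing $g$ with $g_0$ in the mixed state gives

$$(1-t)R(\theta,g)+tR(\theta',g)\le(1-t)R(\theta,g_0)+tR(\theta',g_0)+\varepsilon\le\Delta(2)+\varepsilon.$$

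The third assertion is clear if $H^2(\theta,\theta')\le r$. Otherwise apply the second with $t=r/H^2(\theta,\theta')$ and $\varepsilon=\Delta(r)\le\Delta(2)$. □

**Lemma 3.2.** *The following covering bounds hold.*

1. *Let $\Theta'\subseteq\Theta$ and $0<\eta\le B$, and let $K=\{g:R(\theta,g)\le B\text{ for all }\theta\in\Theta'\}$. There is a set $\mathcal N$ of at most $(4B/\eta)^d$ actions such that, for each $g\in K$, some $g'\in\mathcal N$ satisfies $R(\theta,g')\le R(\theta,g)+\eta$ for all $\theta\in\Theta'$.*
2. *Suppose $\Delta(s)<\infty$. For each $\zeta\in\Theta$ and each positive integer $\ell$, there is a set $\mathcal N_s(\zeta,\ell)$ of at most $(64\ell^2)^d$ actions that contains a $2\Delta(s)$-solution of every $\theta$ with $H^2(\theta,\zeta)\le\ell s$.*

*Proof.* The set $K$ is compact and convex, and we may assume that it has more than one point. Work in its affine hull, of dimension $e\le d$. The function $c\mapsto\mathrm{vol}(K\cap(2c-K))$ vanishes outside $K$ and has integral $2^{-e}\mathrm{vol}(K)^2$. Hence, for some $c\in K$, the symmetric convex set $V=(K-c)\cap(c-K)$ has volume at least $2^{-e}\mathrm{vol}(K)$. This averaging argument is classical.

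Put $\delta=\eta/B$. Let $\mathcal N$ be a maximal subset of $(1-\delta)K+\delta c$ for which the sets $g'+\frac\delta2V$, $g'\in\mathcal N$, are disjoint. These sets lie in $K$, so $|\mathcal N|\le(4/\delta)^e$. By maximality, for each $g\in K$ some $g'\in\mathcal N$ lies in $(1-\delta)g+\delta(c+V)\subseteq(1-\delta)g+\delta K$. Convexity gives $R(\theta,g')\le R(\theta,g)+\delta B$.

For the second assertion, if $\Delta(s)=0$ then one action suffices, by Lemma 3.1. Otherwise let $\Theta'$ be the given ball. Any two of its members satisfy $H^2\le4\ell s$. By Lemma 3.1, each $g_s(\theta)$ with $\theta\in\Theta'$ lies in $K$ when $B=16\ell^2\Delta(s)$. Apply the first assertion with $\eta=\Delta(s)$. □

### 3.2 Regret reduction

In this subsection $\Theta$ is the convex hull of a finite set $F$. The next lemma converts a small probability of failure into a large expected regret under a tilted law.

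**Lemma 3.3.** *Let $k>0$. Suppose no rule satisfies $P_\theta^n(R(\theta,A)>\varepsilon)\le e^{-k}$ for all $\theta\in F$. Then there is a joint law $\nu$ of $(\theta,O^n)\in F\times\mathcal O^n$ such that $\mathbb E_\nu R(\theta,A)\ge\varepsilon$ for every rule $A$, and*

$$\sum_{t=0}^{n-1}\kappa_t\le k,\qquad\text{where }\ \kappa_t=\mathbb E_\nu\,\mathrm{KL}\big(\nu(O_{t+1}\in\cdot\mid\theta,O^t)\,\big\|\,P_\theta\big).\tag{3}$$

*Proof.* By the minimax theorem, some prior $\pi$ on $F$ has Bayes failure probability $\bar b>e^{-k}$. Let $\mathbb P$ be the resulting joint law, and let $\pi_o$ be the posterior given $O^n=o$. Put $b(o)=\min_g\pi_o\{\theta:R(\theta,g)>\varepsilon\}$, so that $\bar b=\mathbb E_{\mathbb P}\,b(O^n)$.

Fix $o$ with $b(o)>0$, and consider the probability vectors $\rho\le\pi_o/b(o)$. For each $g$, conditioning $\pi_o$ on $R(\theta,g)>\varepsilon$ gives such a vector with $\mathbb E_\rho R(\theta,g)\ge\varepsilon$. By Sion's theorem, a single vector $\rho_o$ has this property for all $g$. We take the one of least Euclidean norm, which is a measurable choice.

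Under $\nu$, let $O^n$ have density $b/\bar b$ with respect to its law under $\mathbb P$, and let $\theta$ have conditional law $\rho_{O^n}$. Every rule then has expected regret at least $\varepsilon$. Moreover $d\nu/d\mathbb P\le1/\bar b$, so $\mathrm{KL}(\nu\|\mathbb P)\le k$. The chain rule gives (3). □

**Lemma 3.4.** *Let $\Delta(2)\le B$ with $0<B<\infty$. Let $0<r\le2$, $k>0$ and $n\ge2016(d+k)/r$. Then some rule satisfies*

$$P_\theta^n\big(R(\theta,A)>3\Delta^\sharp(r)+B/8\big)\le e^{-k}\quad\text{for all }\theta\in F.$$

*Proof.* Suppose not, and let $\nu$ be given by Lemma 3.3 with $\varepsilon=3\Delta^\sharp(r)+B/8$. All expectations and information quantities below refer to $\nu$. We construct a rule with expected regret below $\varepsilon$.

*An information inequality.* Let $U$ be a finitely valued function of $(\theta,O^t)$. Then

$$\mathbb E\,H^2\big(\mathbb E[\theta\mid U,O^t],\ \mathbb E[\theta\mid O^t]\big)\le3\big(2\kappa_t+I(U;O_{t+1}\mid O^t)\big).\tag{4}$$

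To see this, consider the following four laws in order:

$$P_{\mathbb E[\theta\mid U,O^t]},\qquad\nu(O_{t+1}\in\cdot\mid U,O^t),\qquad\nu(O_{t+1}\in\cdot\mid O^t),\qquad P_{\mathbb E[\theta\mid O^t]}.$$

The first two are the conditional averages, given $(U,O^t)$, of $P_\theta$ and of $\nu(O_{t+1}\in\cdot\mid\theta,O^t)$. By joint convexity, their expected squared Hellinger distance is at most $\kappa_t$. The same holds for the last two. For the middle pair it is at most $I(U;O_{t+1}\mid O^t)$. The triangle inequality gives (4).

*The induction.* Let $L$ be the largest index with $T_L\le2/r$. Put $M=672(d+k)/r$ and $m_j=\lceil2^{-j}M\rceil$. Since $L+1\le T_L\le M$, we have $\sum_{j=0}^Lm_j\le3M\le n$.

For $j=L+1,L,\dots,0$ we construct three objects:

- a deterministic time $t_j\le\sum_{i=j}^Lm_i$;
- a finitely valued action $U_j$ that is a function of $(\theta,O^{t_j})$;
- a finitely valued state $\zeta_j$ that is a function of $O^{t_j}$.

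Write $\xi_j=\mathbb E[\theta\mid U_j,O^{t_j}]$ and $D_j=\mathbb EH^2(\xi_j,\zeta_j)$. For $j\le L$, these will satisfy

$$\mathbb ER(\theta,U_j)\le2\sum_{i=j}^L\Delta(r/T_i),\qquad D_j<2^jT_j\,r/16.\tag{5}$$

To start, let $t_{L+1}=0$, let $U_{L+1}$ be an optimal action for $\theta$, and let $\zeta_{L+1}$ be any fixed state. Then $\mathbb ER(\theta,U_{L+1})=0$ and $D_{L+1}\le2<T_{L+1}r$. So in every step we may use $D_{j+1}\le2^{j+1}T_{j+1}r$.

Given the objects with index $j+1$, put $s=r/T_j$. Let $\ell$ be the least positive integer with $H^2(\xi_{j+1},\zeta_{j+1})\le\ell s$. It is a bounded random variable. Let $U_j$ be the first minimizer of $J(\xi_{j+1},\cdot)$ in the set $\mathcal N_s(\zeta_{j+1},\ell)$ of Lemma 3.2. Both $U_j$ and $U_{j+1}$ are functions of $(U_{j+1},O^{t_{j+1}})$, and $J$ is affine in the state. Therefore

$$\mathbb EJ(\theta,U_j)=\mathbb EJ(\xi_{j+1},U_j)\le\mathbb EJ(\xi_{j+1},U_{j+1})+2\Delta(s)=\mathbb EJ(\theta,U_{j+1})+2\Delta(s).$$

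This gives the first part of (5).

Next we bound the entropy of $U_j$. Since $j+1\le T_j$ and $1+\log_2T_j\le T_j$,

$$\mathbb E\ell\le1+D_{j+1}/s\le2^{j+2}T_jT_{j+1}\le2^{3T_j}.$$

Encode $\ell$ with the probabilities $1/(\ell(\ell+1))$, and then encode $U_j$ by its position in $\mathcal N_s(\zeta_{j+1},\ell)$. The conditional entropy of $U_j$ given $O^{t_{j+1}}$ is thus at most

$$\mathbb E\big[\ln(\ell(\ell+1))+d\ln(64\ell^2)\big]\le5d+4d\ln\mathbb E\ell<14\,d\,T_j.$$

By the chain rule, this entropy bounds $\sum_{t\ge t_{j+1}}I(U_j;O_{t+1}\mid O^t)$. Sum (4), with $U=U_j$, over the $m_j$ times $t_{j+1}\le t<t_{j+1}+m_j$, and use (3). At one of these times, which we call $t_j$,

$$\mathbb EH^2\big(\xi_j,\mathbb E[\theta\mid O^{t_j}]\big)<\frac{42(d+k)T_j}{m_j}\le\frac{2^jT_jr}{16}.$$

Since $F$ is finite, $\Theta$ is totally bounded under $H$. Rounding $\mathbb E[\theta\mid O^{t_j}]$ to a sufficiently fine finite net gives $\zeta_j$ and completes the step.

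*The rule.* Let $A=g_r(\zeta_0)$, which depends only on the observations. Conditioning on $(U_0,O^{t_0})$ and using the third assertion of Lemma 3.1, we obtain

$$\mathbb E[J(\theta,A)-J(\theta,U_0)]\le\mathbb ER(\xi_0,A)\le\Delta(r)+2BD_0/r<\Delta(r)+B/8.$$

By (5), $\mathbb ER(\theta,U_0)\le2\Delta^\sharp(r)$. Hence $\mathbb ER(\theta,A)<\varepsilon$, a contradiction. □

### 3.3 Sample complexity

We return to a general convex $\Theta$ and state the first main result.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for every convex decision problem, every $n\ge1$ and every $\beta\in(0,1)$.*

1. *The optimal accuracy satisfies*

$$\varepsilon(n,\beta)\le C\,\Delta^\sharp\Big(\frac{d+\ln(1/\beta)}n\Big).\tag{6}$$

2. *If $\beta\le(d+1)^{-4}$, then*

$$\varepsilon(n,\beta)\ge\frac1{36}\,\Delta\Big(\frac{\ln(1/\beta)}n\Big).\tag{7}$$

*Proof.* Write $k=\ln(1/\beta)$. For the first assertion put $r=12102(d+k)/n$. We show that $\varepsilon(n,\beta)\le6\Delta^\sharp(r)$, which implies (6) by Lemma 3.1. If $r\ge2$ or $\Delta(r)=0$, no data are needed, and if $\Delta(r)=\infty$ there is nothing to prove. Otherwise, by the minimax theorem, it suffices to find a rule for each finite $F\subset\Theta$.

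Let $N$ be the least integer with $2^Nr\ge2$, and let $B_i=6\cdot4^i\Delta^\sharp(r)$. By Lemma 3.1, some action $A_N$ has regret at most $B_N$ in every state. For $i=N-1,\dots,0$, let

$$F_i=\{\theta\in F:R(\theta,A_{i+1})\le B_{i+1}\}.$$

If $F_i$ is empty, choose $A_i$ arbitrarily. Otherwise $A_{i+1}$ has regret at most $B_{i+1}$ on the convex hull of $F_i$, and the modulus of that hull is at most $\Delta$. Obtain $A_i$ by applying Lemma 3.4 to $F_i$ with fresh observations, with radius $2^ir$, and with $k+i+1$ in place of $k$. If the true state lies in $F_i$, then except with probability $\beta e^{-i-1}$ the regret of $A_i$ is at most

$$3\Delta^\sharp(2^ir)+B_{i+1}/8\le B_i/2+B_i/2=B_i.$$

Hence $A_0$ is a $B_0$-solution with probability at least $1-\beta$. The number of observations used is at most

$$\sum_{i\ge0}\frac{2017(d+k)(i+2)}{2^ir}=\frac{12102(d+k)}r=n.$$

For the second assertion, let $A$ be a rule that fails at accuracy $\varepsilon$ with probability at most $\beta$ in every state. Put $r=\min\{1,k/(3n)\}$ and fix $\theta$. Consider any $\theta'$ with $H^2(\theta,\theta')\le r$, and let $\bar\theta=(\theta+\theta')/2$. Write $f^n_\theta$ for the density of $P^n_\theta$. By Le Cam's inequality and $\beta\le1/16$,

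$$\int\min(f^n_\theta,f^n_{\theta'})\ge\tfrac12(1-r/2)^{2n}\ge\tfrac12\,4^{-nr}>\tfrac12\sqrt\beta\ge2\beta.\tag{8}$$

If $S(\theta,\varepsilon)$ and $S(\theta',\varepsilon)$ were disjoint, the two failure probabilities would sum to at least the left side of (8). So these sets intersect. Evaluating the second difference at a common point gives

$$R(\theta',g)-2R(\bar\theta,g)+R(\theta,g)\le2\varepsilon\quad\text{for all }g.\tag{9}$$

Next,

$$\chi^2(P_\theta\|P_{\bar\theta})=\int\frac{(f_\theta-f_{\theta'})^2}{2(f_\theta+f_{\theta'})}\le H^2(\theta,\theta')\le r.\tag{10}$$

The Cauchy–Schwarz inequality therefore gives

$$P_\theta^n\big(A\notin S(\bar\theta,\varepsilon)\big)\le\sqrt{\beta e^{nr}}\le\beta^{1/3}<\frac1{d+1}.$$

Thus, as $\theta'$ varies, any $d+1$ of the sets $S(\bar\theta,\varepsilon)$ intersect. By Helly's theorem they all contain one action $g$, and (9) gives $R(\theta',g)\le4\varepsilon$ for every $\theta'$ in the ball. Hence $\Delta(r)\le4\varepsilon$. Since $\Delta$ is constant on $[2,\infty)$, we conclude that $\Delta(k/n)\le\Delta(3r)\le36\varepsilon$. □

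When $\ln(1/\beta)\ge3d$, both assertions apply and the two arguments of the modulus differ by a factor of at most two. The optimal accuracy is then $\Delta(\ln(1/\beta)/n)$ up to a factor of order $\log^*n$. If $\Delta(r)$ is of order $r^a$, the sample complexity for small $\varepsilon$ and $\beta\le(d+1)^{-4}$ lies between constant multiples of

$$\varepsilon^{-1/a}\ln(1/\beta)\qquad\text{and}\qquad\varepsilon^{-1/a}\big(d+\ln(1/\beta)\big).$$

The lower end is attained when the risk depends on only one coordinate of the action. The upper end is attained in Section 4.1.

For one linear functional there is no iterated logarithm [12]. For decisions it is already needed in the plane.

**Proposition 3.1.** *There is an absolute constant $c>0$ such that, for every $n\ge128$, some convex decision problem with $d=2$ has $\Delta(1/(4n))\le11$ and $\varepsilon(n,\beta)\ge c\log^*n$ for all $\beta\le1/3$.*

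*Proof.* Let $h_1=8$ and $h_{i+1}=2^{4h_i^2}$, and let $L$ be the largest index with $2h_L^2\le n$. Since $h_{i+1}\le2^{2^{h_i}}$, we have $L\ge c\log^*n$. A state is any law of a hidden parameter $u\in[0,1)$. An action is a pair $(x,y)$ with $0\le y\le x\le h_L$, and its loss is

$$|y-xu|-\sum_{i=1}^L\min\{x/h_i,1\}.$$

Write $y=xz$ with $z\in[0,1]$. The *cells of level $i$* are the dyadic intervals of length $1/h_{i+1}$. For each $i\le L$, with probability $h_i^2/n$, the observation consists of $i$ and one sign for each cell of level $i$. The sign of the cell containing $u$ is $+1$, and the other signs are independent and fair. With the remaining probability the observation is blank. Note that the mean of a cell's sign equals the mass of that cell.

Fix a ball of squared Hellinger radius $1/(4n)$. Let $i\in\{1,\dots,L\}$ be the largest index such that $\mathbb E_\theta|z-u|\le1/h_{i+2}$ for some $z$ and some $\theta$ in the ball. Put $i=0$ if there is no such index.

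Suppose $i\ge1$. By Markov's inequality, $\theta$ gives mass at least $1-1/h_i$ to at most three cells of level $i$, all within $2/h_{i+1}$ of $z$. Any $\theta'$ in the ball has $H^2(\theta,\theta')\le1/n$. So the two laws of the level-$i$ signs are within Hellinger distance $1/h_i$, and the mass of each cell differs by at most $2/h_i$. Hence $\mathbb E_{\theta'}|z-u|\le8/h_i$, and the action $(h_i,h_iz)$ has risk at most $8-i$ throughout the ball. For $i=0$, the action $(0,0)$ has the same property.

On the other hand, every risk in the ball is at least $-(i+3)$. This is clear if $i=L$. If $i<L$, every state in the ball has $\mathbb E|z-u|>1/h_{i+3}\ge\sum_{j\ge i+4}1/h_j$ for all $z$, which gives the same bound. Thus $\Delta(1/(4n))\le11$.

Now let the state be the point mass at $u$, where $u$ is drawn uniformly from either $[0,1/4)$ or $[3/4,1)$. The minimal risk is $-L$. Since $\sum_j1/h_j\le1/4$, each action has nonnegative risk throughout one of these two quarters.

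Compare either of the two resulting laws of $O^n$ with the law under which all signs are fair. If $u'$ is an independent copy of $u$, the second moment of the likelihood ratio is

$$\mathbb E\Big(1+\sum_{i\le L}\frac{h_i^2}n\mathbf 1\{u,u'\text{ share a cell of level }i\}\Big)^n\le1+\sum_i\frac{4e^{2h_i^2}}{h_{i+1}}<1+10^{-4}.$$

The two laws are therefore within total variation distance $1/100$. Under one of the two priors, any rule has regret at least $L$ with probability greater than $1/3$. □

### 3.4 Necessary and sufficient condition

We now turn to the exact rate of decay. For states $\theta_0,\dots,\theta_m$, define the *Chernoff radius*

$$\mathcal C(\theta_0,\dots,\theta_m)=\inf_\mu\max_j\mathrm{KL}(\mu\|P_{\theta_j}),$$

where $\mu$ ranges over all probability measures on $\mathcal O$. With $\inf\emptyset=\infty$, put

$$\gamma(\varepsilon)=\inf\Big\{\mathcal C(\theta_0,\dots,\theta_d):\ \bigcap_{j=0}^dS(\theta_j,\varepsilon)=\emptyset\Big\}.\tag{11}$$

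The function $\gamma$ is nondecreasing. The following identity is known (see [18] for the multivariate Chernoff information), and we include a proof for general $\mathcal O$.

**Lemma 3.5.** *We have $e^{-\mathcal C(\theta_0,\dots,\theta_m)}=\inf_\lambda\int\prod_jf_{\theta_j}^{\lambda_j}$, where $\lambda$ ranges over positive probability vectors. If $\mathcal C$ is finite, the infimum over $\mu$ is attained.*

*Proof.* Jensen's inequality gives $\int\prod_jf_{\theta_j}^{\lambda_j}\ge\exp(-\sum_j\lambda_j\mathrm{KL}(\mu\|P_{\theta_j}))$ for every $\mu$.

Conversely, suppose the infimum over $\lambda$ is $\rho>0$. Restricted to the set where all the densities are positive, the integral is continuous on the closed simplex. Let $\lambda^*$ minimize it, and let $\mu$ have density $w=\rho^{-1}\prod_jf_{\theta_j}^{\lambda^*_j}$ on that set. Put $Y=f_{\theta_j}/(\rho w)$, which is $\mu$-integrable. Moving $\lambda^*$ toward the $j$th vertex shows that $\mathbb E_\mu Y^s\ge1$ for $0<s\le1$. As $s\downarrow0$, $(Y^s-1)/s$ decreases to $\ln Y$. Hence $\mathbb E_\mu\ln Y\ge0$, that is, $\mathrm{KL}(\mu\|P_{\theta_j})\le-\ln\rho$. □

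The second main result is the following.

**Theorem 3.2.** *Consider any convex decision problem.*

1. *The following are equivalent.*

   (a) *A uniformly consistent policy exists.*

   (b) *For every $\varepsilon>0$ there is $r>0$ such that $H^2(\theta,\theta')\le r$ implies $S(\theta,\varepsilon)\cap S(\theta',\varepsilon)\ne\emptyset$.*

   (c) *$\Delta(r)\to0$ as $r\to0$.*

   (d) *Some policy is both uniformly and strongly consistent.*

2. *If these conditions hold, then for every $\varepsilon>0$,*

$$0<\gamma(\varepsilon-)\le\liminf_{n\to\infty}\frac{-\ln p(\varepsilon,n)}n\le\limsup_{n\to\infty}\frac{-\ln p(\varepsilon,n)}n\le\gamma(\varepsilon).\tag{12}$$

*In particular, the limit exists and equals $\gamma(\varepsilon)$ for all but countably many $\varepsilon$.*

*Proof.* Clearly (d) implies (a). If (a) holds, choose $n$ with $p(\varepsilon,n)\le1/16$. The argument at (8) then gives (b).

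*(b) implies (c).* Take $r$ as in (b), and fix a ball of squared radius $r/4$. It is convex, and any two of its members share an $\varepsilon$-solution. For a distribution $\lambda$ on states $\theta_j$ in the ball, the quantity $\min_g\sum_j\lambda_jR(\theta_j,g)$ is the gap in Jensen's inequality for the concave function $\min_gJ(\cdot,g)$. For two atoms it is at most $\varepsilon$. Splitting the atoms into halves repeatedly shows that for $d+1$ atoms it is at most $\varepsilon\lceil\log_2(d+1)\rceil$. The theorems of Sion and Helly now give $\Delta(r/4)\le\varepsilon\lceil\log_2(d+1)\rceil$.

Assume (c) from now on. We prove (12) and then (d).

*Positivity.* States with Chernoff radius at most $c$ satisfy $H^2\le4c$ pairwise. They share an $\varepsilon$-solution if $\Delta(4c)\le\varepsilon$. Hence $\gamma(\varepsilon)>0$ for all $\varepsilon>0$.

*The last inequality in (12).* Let $\theta_0,\dots,\theta_d$ have no common $\varepsilon$-solution, and let $\mu$, with density $w$, satisfy $\max_j\mathrm{KL}(\mu\|P_{\theta_j})<c$. Every action fails for some $\theta_j$, so $(d+1)\,p(\varepsilon,n)\ge\int\min_jf^n_{\theta_j}$. By the law of large numbers, $\min_jf^n_{\theta_j}\ge e^{-nc}w^n$ with $\mu^n$-probability tending to one. Thus $(d+1)\,p(\varepsilon,n)\ge(1-o(1))e^{-nc}$.

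*The remaining inequality in (12).* Fix $\varepsilon,\eta>0$ and $0<c<\gamma(\varepsilon)$. It suffices to prove

$$p(\varepsilon+3\eta,n)\le N^{N+1}e^{-nc}\tag{13}$$

for some $N$ that does not depend on $n$.

Choose $t\in(0,1)$ with $c'=c-\ln(1-t)<\gamma(\varepsilon)$, and choose $s>0$ with $\Delta(s)\le\eta$. Apply the first assertion of Lemma 3.2 with $\Theta'=\Theta$ and

$$B=\max\big\{\lceil2/s\rceil^2\eta,\ (\Delta(2)+\varepsilon)/t\big\}.$$

This gives a set $K$ and a net $\mathcal N$ of some size $N$. By Lemma 3.1, every $g_s(\theta)$ lies in $K$. So every state has a $2\eta$-solution in $\mathcal N$.

We claim that any family $(\theta_g)_{g\in\mathcal N}$ with $R(\theta_g,g)>\varepsilon+\eta$ for all $g$ has Chernoff radius greater than $c$. Otherwise some $\mu$ has $\mathrm{KL}(\mu\|P_{\theta_g})\le c$ for all $g$. By (11) and Helly's theorem, all states with $\mathrm{KL}(\mu\|P_\theta)\le c'$ share an $\varepsilon$-solution $g^*$. These states include $(1-t)\theta_g+t\theta'$ for every $\theta'\in\Theta$, so the second assertion of Lemma 3.1 gives $g^*\in K$. Hence some $g'\in\mathcal N$ is an $(\varepsilon+\eta)$-solution of every $\theta_g$. This is false for $g=g'$, which proves the claim.

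Let $\pi$ be a prior with finite support $F$. For $g,h\in\mathcal N$, put

$$F_{g,h}=\{\theta\in F:J(\theta,g)-J(\theta,h)>\varepsilon+\eta\},\qquad m_{g,h}=\sum_{\theta\in F_{g,h}}\pi(\theta)f^n_\theta.$$

If $\theta\in F$ and $R(\theta,g)>\varepsilon+3\eta$, then $\theta\in F_{g,h}$ for some $h$. The Bayes failure probability is therefore at most

$$\int\min_g\sum_hm_{g,h}\le N\sum_{\phi\colon\mathcal N\to\mathcal N}\int\min_gm_{g,\phi(g)}.\tag{14}$$

Fix $\phi$. We may assume that each $F_{g,\phi(g)}$ is nonempty, and we write $\Theta_g$ for its convex hull. Under $m_{g,\phi(g)}$, the conditional law of each observation given its predecessors is $P_\theta$ for some $\theta\in\Theta_g$. Integrating out one observation at a time gives, for every positive probability vector $\lambda$,

$$\int\min_gm_{g,\phi(g)}\le\int\prod_gm_{g,\phi(g)}^{\lambda_g}\le\Big(\max_{(\theta_g)\in\prod_g\Theta_g}\int\prod_gf_{\theta_g}^{\lambda_g}\Big)^n.$$

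The last integral is concave and continuous in the mixing weights that define $(\theta_g)$. It is convex and continuous in $\lambda$. By Sion's theorem, the infimum over $\lambda$ can be exchanged with the maximum. Every family in $\prod_g\Theta_g$ satisfies the hypothesis of the claim, so Lemma 3.5 bounds each integral on the right of (14) by $e^{-nc}$. The minimax theorem now gives (13).

*(c) implies (d).* By (12), we can let $\varepsilon_n\to0$ so slowly that $p(\varepsilon_n,n)\le n^{-2}$ for all large $n$. The corresponding minimax rules form a uniformly consistent policy. By the Borel–Cantelli lemma it is also strongly consistent. □

Theorem 3.2 is a dichotomy. Either no uniformly consistent policy exists, or the optimal failure probability decays at least exponentially in $n$. For convex problems, a decay exponent below one is therefore never forced by the unboundedness of the loss. The tails affect only the decay constant.

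Convexity of the model cannot be dropped. Consider deciding whether a law on $[0,1]$ is uniform, or is uniform on a union of half the intervals of some dyadic partition. The two hypotheses are separated in Hellinger distance, so (b) holds. For any fixed $n$, however, a random half of a fine enough partition is indistinguishable from the whole interval.

## 4 Applications

The bounds on the modulus below rest on one estimate. Let $1<q\le2$, and suppose that $\|X\|_{L_q}\le\sigma$ under two laws $P,P'$ with $H^2(P,P')\le r$. Let $q'=q/(q-1)\ge2$. Hölder's inequality and (10) give

$$|\mathbb E_PX-\mathbb E_{P'}X|\le\Big(\int|X|^q(f+f')\Big)^{1/q}\Big(\int\Big|\frac{f-f'}{f+f'}\Big|^{q'}(f+f')\Big)^{1/q'}\le2\sigma r^{1-1/q}.\tag{15}$$

### 4.1 Stochastic programming under a pointwise moment bound

Suppose each observation is a continuous convex loss function $Q$ on $\mathcal G$. The model consists of all Borel laws on such functions with

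$$\sup_{g\in\mathcal G}\mathbb E|Q(g)|^q\le\sigma^q.$$

The supremum is outside the expectation, so there need not be an integrable dominating function. No bound is placed on Lipschitz constants, and for $d\ge2$ the level sets can have infinite VC-dimension.

**Corollary 4.1.** *In this model the following hold, with $C_q$ depending only on $q$.*

1. *For all $n$ and $\beta$,*

$$\varepsilon(n,\beta)\le C_q\,\sigma\Big(\frac{d+\ln(1/\beta)}n\Big)^{1-1/q}.$$

*For $\mathcal G=[-1,1]^d$, $\beta\le1/8$ and $n\ge d+\ln(1/\beta)$, the reverse inequality holds with an absolute constant.*

2. *Let $q=2$ and $0<\varepsilon<2\sigma$. Then*

$$\liminf_{n\to\infty}\frac{-\ln p(\varepsilon,n)}n\ge-\ln\Big(1-\frac{\varepsilon^2}{4\sigma^2}\Big).$$

*If $\mathcal G$ is a $d$-simplex and $(1+1/d)\varepsilon<2\sigma$, the upper limit is at most the same expression with $\varepsilon$ replaced by $(1+1/d)\varepsilon$.*

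*Proof.* The model is not dominated, so we first round each observation, within $\tau$ in the supremum norm, to a countable dense set of continuous convex functions. This increases $\sigma$ by at most $\tau$ and changes regrets by at most $2\tau$. Since $\tau>0$ is arbitrary, we may assume that $\mathcal O$ is countable. Risks are continuous by uniform integrability.

Using an optimal action for the center of the ball in (1), we see from (15) that $\Delta(r)\le4\sigma r^{1-1/q}$. Theorem 3.1 gives the upper bound in the first assertion.

For the reverse inequality, let $v$ be uniform on $\{\pm1\}^d$. With probability $1-a$ let $Q=0$. Otherwise let $Q(g)=-\sigma a^{-1/q}v_jg_j$, with $j$ uniform. The regret is $\sigma a^{1-1/q}W$, where $W=\frac1d\sum_j(1-v_jg_j)\in[0,2]$. For $a=d/(2n)$, at least half of the coordinates remain unseen on average. Hence $\mathbb EW\ge1/2$, and $W>1/4$ with probability at least $1/7$.

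Alternatively, fix $j=1$ and take $a=\ln(1/\beta)/(4n)$. All observations vanish with probability at least $\sqrt\beta$. So the regret is at least $\sigma a^{1-1/q}$ with probability at least $\sqrt\beta/2>\beta$. The larger of the two bounds gives the claim.

For the second assertion, let $d+1$ states with densities $f_j$ and optimal actions $h_j$ have no common $\varepsilon$-solution. By Sion's theorem, some weights $\lambda$ satisfy $\min_g\sum_j\lambda_jR(\theta_j,g)>\varepsilon$. Let $\bar f=\sum_j\lambda_jf_j$. Averaging over $g=h_j$ with the same weights, and applying the Cauchy–Schwarz inequality, we get

$$\varepsilon<\sum_j\lambda_j\int Q(h_j)(\bar f-f_j)\le\sigma\Big(\sum_j\lambda_j\int\frac{2(\bar f-f_j)^2}{\bar f+f_j}\Big)^{1/2}=2\sigma\Big(1-\int\sum_j\lambda_j\frac{2\bar ff_j}{\bar f+f_j}\Big)^{1/2}.$$

By the arithmetic–geometric mean inequality, and since $\prod_j(\bar f+f_j)^{\lambda_j}\le2\bar f$, the last integrand is at least $\prod_jf_j^{\lambda_j}$. Its integral is thus at least $e^{-\mathcal C}$. Hence $\gamma(\varepsilon)\ge-\ln(1-\varepsilon^2/(4\sigma^2))$, and Theorem 3.2 applies.

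On the simplex, use barycentric coordinates $g_0,\dots,g_d$. In state $j$, let $Q(g)=\sigma a^{-1/2}(1-2g_j)$ with probability $a$, and let $Q=0$ otherwise. These states have Chernoff radius $-\ln(1-a)$. They share no $\varepsilon$-solution when $2\sigma\sqrt a>(1+1/d)\varepsilon$. □

This example also shows that pairs of states do not determine the decay constant. By (15), two states at Hellinger distance $H$ have $R(\theta_0,h_1)+R(\theta_1,h_0)\le4\sigma H$, so a suitable mixture of $h_0$ and $h_1$ is a common $\sigma H$-solution. Since $\mathcal C\ge H^2/2$, every pair without a common $\varepsilon$-solution has Chernoff radius at least $\varepsilon^2/(2\sigma^2)$. On the simplex, for $d\ge3$ and small $\varepsilon$, the true decay constant is strictly smaller.

### 4.2 System identification and parameter estimation

Consider a dominated model in the setting of Example 2.1. Suppose every risk is $\alpha$-strongly convex with respect to some norm, and that in every state

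$$\|Q(O,g)-Q(O,g')\|_{L_q}\le\sigma\|g-g'\|\quad\text{for all }g,g'.$$

Both conditions pass to the convex hull of the model. Let $g,g'$ be optimal for states $\theta,\theta'$ with $H^2(\theta,\theta')\le r$. By (15),

$$R(\theta',g)+\frac\alpha2\|g-g'\|^2\le R(\theta',g)+R(\theta,g')\le2\sigma r^{1-1/q}\|g-g'\|.$$

Hence $\Delta(r)\le2\sigma^2r^{2-2/q}/\alpha$, and Theorem 3.1 gives

$$\varepsilon(n,\beta)\le C_q\frac{\sigma^2}\alpha\Big(\frac{d+\ln(1/\beta)}n\Big)^{2-2/q}.\tag{16}$$

For system identification, take $Q((x,y),g)=(y-\langle g,x\rangle)^2$ with $\|g\|_2\le\Lambda$. Assume that the eigenvalues of $\mathbb Exx^{\mathsf T}$ are at least $a$. Assume also that $y$, and $\langle w,x\rangle$ for each unit vector $w$, have $L_{2q}$ norm at most $b$. Then (16) holds with $\alpha=2a$ and $\sigma=2b^2(1+\Lambda)$.

With fourth moments, the sample complexity is thus $O((d+\ln(1/\beta))/\varepsilon)$. This order is known from methods specific to least squares [8]; here it follows from the general theorem. The moment and likelihood examples of [1] also have strongly convex risks, and their loss differences are affine in the observed statistic. So (16) applies to them whenever that statistic has a bounded $q$th moment.

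## 5 Conclusion

For convex models and convex risks in finite dimension, uniform consistency is equivalent to a condition on pairs of states. It implies exponential convergence, with a decay constant determined by $d+1$ states. At high confidence, one modulus determines the optimal accuracy up to a factor of order $\log^*n$, and this factor cannot be removed in general.

The results have limits. At moderate confidence, Theorem 3.1 does not say how much of the term $d$ a particular problem requires. Nonconvex risks, which [1] allows, are not covered. The policies come from the minimax theorem, so we do not claim that they can be computed efficiently.

## References

[1] M. Fozunbal and T. Kalker, "Decision making with side information and unbounded loss functions," arXiv preprint, 2006.

[2] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications," *Information and Computation*, 1992.

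[3] V. N. Vapnik, *Statistical Learning Theory*. Wiley, 1998.

[4] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, 2010.

[5] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[6] D. Carmon, R. Livni, and A. Yehudayoff, "The sample complexity of ERMs in stochastic convex optimization," arXiv:2311.05398.

[7] J.-Y. Audibert and O. Catoni, "Robust linear least squares regression," *Ann. Statist.*, 2011.

[8] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, 2019.

[9] H. Zhang et al., "Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization," arXiv:2610.00260.

[10] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

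[11] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.*, 2009.

[12] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[13] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv preprint, 2021.

[14] D. J. Foster, N. Golowich, and Y. Han, "Tight guarantees for interactive decision making with the decision-estimation coefficient," *COLT*, 2023.

[15] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, "On the complexity of adversarial decision making," *NeurIPS*, 2022.

[16] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability," arXiv:2410.05117.

[17] A. Puhalskii and V. Spokoiny, "On large-deviation efficiency in statistical inference," *Bernoulli*, 1998.

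[18] H. K. Mishra, M. Nussbaum, and M. M. Wilde, "On the optimal error exponents for classical and quantum antidistinguishability," *Lett. Math. Phys.*, 2024.

[19] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, 2016.

[20] S. Dong and B. Van Roy, "An information-theoretic analysis for Thompson sampling with many actions," *NeurIPS*, 2018.

[21] R. Impagliazzo, "Hard-core distributions for somewhat hard problems," *FOCS*, 1995.

[22] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[23] H. Strasser, *Mathematical Theory of Statistics*. De Gruyter, 1985.

[24] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.
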